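# On the $\sqrt m$ gap of affine policies in two-stage adaptive optimization: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage adaptive linear programs with $m$ constraints, nonnegative costs and variables, and a right hand side that ranges over a compact, convex, full-dimensional subset of $\mathbb R^m_+$. Bertsimas and Goyal proved that the best affine policy costs at most $3\sqrt m$ times the fully-adaptable optimum when the first-stage matrix is nonnegative, and that the ratio can be $\Omega(m^{1/2-\delta})$ for any $\delta>0$. We give short, self-contained proofs of both statements. For the upper bound, we write down an affine policy from the scenario whose coordinates have the largest product. One first-order condition and the arithmetic–geometric mean inequality give the factor $\sqrt m$, with no sign condition on either constraint matrix. For the lower bound, we evaluate the policy at the common point of $m$ segments and obtain $\sqrt m/3$. A separate example shows that the worst-case ratio is $(1-o(1))\sqrt m$, so the constant in our upper bound cannot be lowered.

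**Keywords** Robust optimization · Affine policies · Proportional fairness

**Mathematics Subject Classification** 90C17 · 90C47

## 1 Introduction

An affine policy makes the second-stage decision an affine function of the uncertain data. This note concerns how much the restriction can cost in the problem $\Pi_{Adapt}(\mathcal U)$:

$$
\begin{aligned}
z_{Adapt}(\mathcal U)=\inf\ \ & c^Tx+\sup_{b\in\mathcal U} d^Ty(b)\\
& Ax+By(b)\ge b,\quad \forall b\in\mathcal U,\\
& x,\ y(b)\ge 0.
\end{aligned}\tag{1}
$$

Here $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, $c\in\mathbb R^{n_1}_+$ and $d\in\mathbb R^{n_2}_+$. The set $\mathcal U\subseteq\mathbb R^m_+$ is compact, convex and full-dimensional, and the problem is assumed feasible. We write $z_{Aff}(\mathcal U)$ for the value of (1) when $y$ must have the form $y(b)=Pb+q$. Throughout, $e_i$ is the $i$th unit vector, $e$ is the all-ones vector, and $J=ee^T$.

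Affine policies entered robust optimization through Ben-Tal et al. [2]. The main result of Bertsimas and Goyal [5] bounds their worst-case performance in (1) from both sides. If $A\ge0$, then $z_{Aff}\le3\sqrt m\,z_{Adapt}$ [5, Theorem 4]. For every $\delta>0$, there are instances with $z_{Aff}=\Omega(m^{1/2-\delta})\,z_{Adapt}$ [5, Theorem 3]. Their upper bound rests on a greedy algorithm that partitions the coordinates, together with a bound on its number of iterations. Their lower bound symmetrizes an optimal policy over all permutations and then estimates its three remaining parameters. El Housni and Goyal [7, Lemma 3.2] raised the lower bound to $\Omega(\sqrt m)$, using the same symmetrization and a nested case analysis. Bertsimas and Bidkhori [3] gave upper bounds that depend on the geometry of $\mathcal U$.

The closest later work on the upper bound concerns piecewise affine policies. Ben-Tal et al. [1] dominate $\mathcal U$ by a simplex, found for general sets by solving a sequence of integer programs, and obtain the factor $O(\sqrt m)$ for $A\ge0$. Thomä et al. [12] obtain $2\sqrt m+1$ in a multi-stage model without that sign condition. The policies in both papers involve positive parts of the form $(b_j-v_j)^+$, so they are not affine.

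Several of our ingredients come from earlier work.

- Combining the solutions at a few scenarios, among them the coordinate maximizers, is the plan of [5]. Giving the unused weight to one base point appears in [1, 12].
- Our base point is the Nash bargaining solution [10] of $\mathcal U$, and inequality (6) below is Kelly's proportional fairness condition [8]. Bertsimas et al. [4] use the same point to bound the price of fairness. We know of no earlier use of it in the analysis of affine policies.
- The instances of Sect. 2 are modeled on those of [5, 7] and include them. Bounding different coordinates of an affine rule along different segments through one point appears in Leclère [9, Example 1]. Both of our lower bounds can be read as dual certificates of the kind described there.

We prove the following results.

1. **(Lower bound)** For every $m$, there is an instance with $A=0$ and $B\ge0$ in which $z_{Aff}\ge\frac13\sqrt m\,z_{Adapt}$. The proof needs no symmetrization and no case analysis, and it also covers the original instance of [5].
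2. **(Upper bound)** Every instance of (1) satisfies $z_{Aff}\le\sqrt m\,z_{Adapt}$, whatever the signs in $A$ and $B$. The policy is given by a formula, with no iteration and no partition of the coordinates. If only $k$ right hand sides are uncertain and the others are fixed and nonnegative, the factor is $\sqrt k$.
3. **(Sharpness)** If $m\equiv3\pmod4$ is prime, the ratio can be at least $\sqrt m-5$. Hence the worst-case ratio is $(1-o(1))\sqrt m$ as $m\to\infty$.

Sections 2 and 3 contain the lower and upper bounds. They use no outside results, and together they prove the main result of [5]. Section 4 proves sharpness and is not needed for that purpose. We do not revisit the results of [5] on simplices and on sets with $m+3$ extreme points.

## 2 A family of instances with a large gap

Fix $\theta\in[1/\sqrt m,\,1]$ and put $s=1/(m\theta)$, so that $s\le\theta\le1$. Let $n_1=n_2=m$ and

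$$
A=0,\qquad c=0,\qquad d=e,\qquad B=(1-\theta)I+\theta J. \tag{2}
$$

Let $\mathcal U$ be any uncertainty set such that

$$
\{e_i,\ s(e-e_i): i=1,\dots,m\}\ \subseteq\ \mathcal U\ \subseteq\ \operatorname{conv}\big(\{e_1,\dots,e_m\}\cup[0,\theta]^m\big). \tag{3}
$$

The set on the right is one admissible choice.

**Theorem 1** *For the instance (2)–(3), $z_{Adapt}(\mathcal U)\le1$ and $z_{Aff}(\mathcal U)\ge1/(3\theta)$. In particular, $\theta=1/\sqrt m$ gives*

$$
z_{Aff}(\mathcal U)\ge\frac{\sqrt m}{3}\cdot z_{Adapt}(\mathcal U).
$$

*Proof* We have $Be_i\ge e_i$ and $B(e/m)\ge\theta e$. Thus each $e_i$, and each point of $[0,\theta]^m$, is covered at cost one. Taking convex combinations gives $z_{Adapt}(\mathcal U)\le1$.

Let $y$ be a feasible affine policy with worst-case cost $z$. The $i$th constraint in scenario $e_i$ gives

$$
1\le(1-\theta)\,y_i(e_i)+\theta\, e^Ty(e_i)\le y_i(e_i)+\theta z .
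$$

The point $\bar b=\frac{s}{1+s}e$ lies on the segment from $e_i$ to $s(e-e_i)$ for every $i$, because

$$
\bar b=\frac{s}{1+s}\,e_i+\frac1{1+s}\,s(e-e_i).
$$

Since $y_i$ is affine and nonnegative on $\mathcal U$, it follows that $y_i(\bar b)\ge\frac{s}{1+s}(1-\theta z)$. Summing over $i$ and using $ms=1/\theta$, we get

$$
(1+s)\,z\ \ge\ (1+s)\,e^Ty(\bar b)\ \ge\ ms(1-\theta z)\ =\ \frac1\theta-z .
$$

Hence $(2+s)z\ge1/\theta$, and $s\le1$ gives the claim. $\square$

The instance of [7, Lemma 3.2] satisfies (2)–(3) with $\theta=1/\sqrt m$.

The instance of [5, Theorem 3] is also a special case. Let $0<\delta<1$ and $m^\delta>200$; for larger $\delta$ that theorem is trivial. The instance has the data (2) with $\theta=m^{-(1-\delta)/2}$. Its uncertainty set is the convex hull of $0$, the unit vectors, $e/\sqrt m$, and the vectors $\theta\sum_{j\in S}e_j$ with $|S|=r=\lceil\theta^{-2}\rceil\le m-1$. The second inclusion in (3) is immediate. For the first, average the last family over the sets $S$ that avoid $i$. This gives $\frac{\theta r}{m-1}(e-e_i)\in\mathcal U$. Since $\frac{\theta r}{m-1}\ge s$ and $0\in\mathcal U$, we have $s(e-e_i)\in\mathcal U$. The gap on that instance is therefore at least $\frac13m^{(1-\delta)/2}\ge\frac13m^{1/2-\delta}$.

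## 3 A $\sqrt m$ guarantee for arbitrary constraint matrices

**Theorem 2** *For every instance of $\Pi_{Adapt}(\mathcal U)$ as in (1), with no sign condition on $A$ or $B$,*

$$
z_{Aff}(\mathcal U)\le\sqrt m\cdot z_{Adapt}(\mathcal U).
$$

We first dominate every scenario by a combination of $m+1$ fixed scenarios, with weights that are affine and have a constant sum.

**Lemma 1** *Let $\mathcal U\subseteq\mathbb R^m_+$ be compact and convex, and suppose it contains a point with all coordinates positive. Then there are points $\beta^0,\dots,\beta^m\in\mathcal U$ and affine functions $\lambda_0,\dots,\lambda_m$ such that, for all $b\in\mathcal U$,*

$$
\lambda_i(b)\ge0\ \ (0\le i\le m),\qquad\sum_{i=0}^m\lambda_i(b)=\sqrt m,\qquad\sum_{i=0}^m\lambda_i(b)\,\beta^i\ge b. \tag{4}
$$

*Proof* Let $\beta^0=u$ maximize $b_1b_2\cdots b_m$ over $\mathcal U$, so that all $u_j>0$. For $j=1,\dots,m$, let $\beta^j$ maximize $b_j$ over $\mathcal U$. Define

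$$
\lambda_j(b)=\frac{b_j}{2\sqrt m\,u_j}\quad(1\le j\le m),\qquad\lambda_0(b)=\sqrt m-\sum_{j=1}^m\lambda_j(b). \tag{5}
$$

Fix $b\in\mathcal U$. By convexity of $\mathcal U$, the function $t\mapsto\sum_j\log\big(u_j+t(b_j-u_j)\big)$ on $[0,1)$ is largest at $t=0$. Its derivative there is nonpositive, that is,

$$
\sum_{j=1}^m\frac{b_j}{u_j}\le m. \tag{6}
$$

Hence $\lambda_0(b)\ge\sqrt m/2$, and the first two claims hold. All $\beta^i$ are nonnegative and $\beta^j_j\ge b_j$. So the $j$th coordinate of $\sum_i\lambda_i(b)\beta^i$ is at least

$$
\lambda_0(b)\,u_j+\lambda_j(b)\,b_j\ \ge\ \frac12\left(\sqrt m\,u_j+\frac{b_j^2}{\sqrt m\,u_j}\right)\ \ge\ b_j,
$$

by the arithmetic–geometric mean inequality. $\square$

*Proof of Theorem 2* Since $\mathcal U$ is full-dimensional, Lemma 1 applies. Let $(x,y)$ be any feasible solution of (1), with worst-case cost $z$, and put

$$
\tilde x=\sqrt m\,x,\qquad\tilde y(b)=\sum_{i=0}^m\lambda_i(b)\,y(\beta^i). \tag{7}
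$$

Then $\tilde x\ge0$, and $\tilde y$ is affine and nonnegative on $\mathcal U$. By (4), for all $b\in\mathcal U$,

$$
\begin{aligned}
A\tilde x+B\tilde y(b)&=\sum_{i=0}^m\lambda_i(b)\big(Ax+By(\beta^i)\big)\ \ge\ \sum_{i=0}^m\lambda_i(b)\,\beta^i\ \ge\ b,\\
c^T\tilde x+d^T\tilde y(b)&=\sum_{i=0}^m\lambda_i(b)\big(c^Tx+d^Ty(\beta^i)\big)\ \le\ \sqrt m\,z .
\end{aligned}
$$

Taking the infimum over $(x,y)$ proves the theorem. $\square$

The hypothesis $A\ge0$ is used in [5] to discard a surplus multiple of $Ax$. No surplus arises here, because the weights sum to exactly $\sqrt m$.

The proof uses $(x,y)$ only at the scenarios $\beta^0,\dots,\beta^m$. We may therefore start from an optimal solution of the linear program that keeps only these scenarios, whose value is at most $z_{Adapt}(\mathcal U)$. Formula (7) turns that solution into a $\sqrt m$-approximate affine policy for any $A$. For general $A$, [5, Theorem 6] obtains the factor $4\sqrt m$ with a second stage that is not affine.

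### 3.1 Problems with $k$ uncertain parameters

**Theorem 3** *Let $\mathcal U\subseteq\mathbb R^k_+$ be compact, convex and full-dimensional. Replace the right hand side in (1) by $Db+b^0$, where $D\in\mathbb R^{m\times k}_+$ and $b^0\in\mathbb R^m_+$. If this problem is feasible, then $z_{Aff}(\mathcal U)\le\sqrt k\cdot z_{Adapt}(\mathcal U)$.*

*Proof* Apply Lemma 1 in $\mathbb R^k$ and use (7) with $k$ in place of $m$. The cost bound is as before, and

$$
A\tilde x+B\tilde y(b)\ \ge\ \sum_{i=0}^k\lambda_i(b)\,(D\beta^i+b^0)\ \ge\ Db+\sqrt k\,b^0\ \ge\ Db+b^0. \qquad\square
$$

If $D$ is the $k\times k$ identity followed by zero rows, we recover [5, Theorem 5] without its sign conditions on the constraint matrices.

## 4 Sharpness of the constant

Let $\rho(m)$ be the least number such that $z_{Aff}\le\rho(m)\,z_{Adapt}$ for all instances of (1) with $m$ constraints. Theorems 1 and 2 give $\sqrt m/3\le\rho(m)\le\sqrt m$. We now show that the upper bound is asymptotically exact.

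**Theorem 4** *If $m\equiv3\pmod4$ is prime, there is an instance of (1) with $A=0$ and $B\ge0$ such that $z_{Adapt}(\mathcal U)\le1$ and $z_{Aff}(\mathcal U)\ge\sqrt m-5$. Consequently, $\rho(m)/\sqrt m\to1$ as $m\to\infty$ through all integers.*

The instance is built from Paley's quadratic residue matrix [11]. For such a prime $m$, let $T_{ij}=1$ if $j-i$ is a nonzero square modulo $m$, and $T_{ij}=0$ otherwise. Every row and column of $T$ sums to $(m-1)/2$. The next identity is classical, and we include its proof.

**Lemma 2** $\;T^2=\frac{m+1}4(J-I)-T$.

*Proof* Let $\chi$ be the Legendre symbol and $S_{ij}=\chi(j-i)$. Then $2T=J-I+S$ and $SJ=JS=0$. Also $S^T=-S$, because $\chi(-1)=-1$. For $a\not\equiv0$,

$$
\sum_t\chi(t)\chi(t+a)=\sum_{t\ne0}\chi(1+at^{-1})=-\chi(1)=-1 .
$$

Thus $S^2=-SS^T=J-mI$. Squaring $2T=J-I+S$ gives

$$
4T^2=(m-1)(J-I)-2S=(m+1)(J-I)-4T. \qquad\square
$$

*Proof of Theorem 4* Put $\varepsilon=2/\sqrt{m+1}$ and $B=I+\varepsilon T$. By Lemma 2,

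$$
B^2=J+\eta T,\qquad\text{where }\ \eta=2\varepsilon-\varepsilon^2\in(0,\,4/\sqrt m). \tag{8}
$$

All row and column sums of $B$ equal $\sigma=1+(m-1)/\sqrt{m+1}\le1+\sqrt m$. Taking row sums in (8) shows that $\sigma^2\ge m$. Let $A=0$, $c=0$, $d=e$, and

$$
\mathcal U=\operatorname{conv}\big(\{Be_1,\dots,Be_m\}\cup[0,1/\sigma]^m\big).
$$

The vector $e_k$ covers the scenario $Be_k$. The vector $e/m$ covers the cube, since $B(e/m)=(\sigma/m)e\ge e/\sigma$. Hence $z_{Adapt}(\mathcal U)\le1$.

Let $y(b)=Pb+q$ be feasible with worst-case cost $z$. The $k$th constraint in scenario $Be_k$ reads $(BPB)_{kk}+(Bq)_k\ge1$. Summing over $k$ gives

$$
m\le\operatorname{tr}(PB^2)+\sigma\, e^Tq .
$$

The points $\bar b=e/\sigma$ and $h^k=(J-T)e_k/\sigma$ lie in the cube, and so in $\mathcal U$. By (8), $B^2=(1+\eta)J-\eta(J-T)$. Substituting this and using $y_k(h^k)\ge0$, we obtain

$$
m\ \le\ \sigma\Big((1+\eta)\,e^Ty(\bar b)-\eta\sum_{k=1}^my_k(h^k)\Big)\ \le\ \sigma(1+\eta)\,z .
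$$

Therefore

$$
z\ \ge\ \frac{m}{(1+\sqrt m)(1+4/\sqrt m)}\ =\ \frac{m}{\sqrt m+5+4/\sqrt m}\ \ge\ \sqrt m-5 .
$$

For a general $m\ge3$, let $p\le m$ be the largest prime with $p\equiv3\pmod4$. Take the instance for $p$ and add $m-p$ constraints $y'_j\ge b'_j$, with new zero-cost variables $y'_j$ and uncertainty set $\mathcal U\times[0,1]^{m-p}$. This leaves $z_{Adapt}$ unchanged. It does not decrease $z_{Aff}$, as one sees by restricting a policy to $b'=0$. So $\sqrt p-5\le\rho(m)\le\sqrt m$.

By the prime number theorem for arithmetic progressions [6], the number of primes up to $N$ that are congruent to $3$ modulo $4$ is asymptotic to $N/(2\log N)$. Hence $p/m\to1$, which completes the proof. $\square$

## 5 Conclusions

Each side of the theorem of Bertsimas and Goyal follows from examining one well-chosen scenario. For the upper bound it is the maximizer of the product of the coordinates, and for the lower bound it is the common point of $m$ segments. The resulting guarantee of $\sqrt m$ holds in model (1) for arbitrary constraint matrices, and its constant is asymptotically best possible. We have not determined $\rho(m)$ exactly for any $m\ge2$. Our upper bound also relies on the nonnegativity of the right hand side, so it does not cover models with packing constraints.

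## References

1. Ben-Tal, A., El Housni, O., Goyal, V.: A tractable approach for designing piecewise affine policies in two-stage adjustable robust optimization. *Math. Program.* **182**, 57–102 (2020). arXiv:1801.06751
2. Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: Adjustable robust solutions of uncertain linear programs. *Math. Program.* **99**(2), 351–376 (2004)
3. Bertsimas, D., Bidkhori, H.: On the performance of affine policies for two-stage adaptive optimization: a geometric perspective. *Math. Program.* **153**(2), 577–594 (2015)
4. Bertsimas, D., Farias, V.F., Trichakis, N.: The price of fairness. *Oper. Res.* **59**(1), 17–31 (2011)
5. Bertsimas, D., Goyal, V.: On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Program.* **134**(2), 491–531 (2012)
6. Davenport, H.: *Multiplicative Number Theory*, 3rd edn. Springer, New York (2000)
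7. El Housni, O., Goyal, V.: Beyond worst-case: a probabilistic analysis of affine policies in dynamic optimization. In: *Advances in Neural Information Processing Systems* 30, pp. 4756–4764 (2017). Numbering as in arXiv:1706.05737
8. Kelly, F.: Charging and rate control for elastic traffic. *Eur. Trans. Telecommun.* **8**(1), 33–37 (1997)
9. Leclère, V.: When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389 (2026)
10. Nash, J.F.: The bargaining problem. *Econometrica* **18**(2), 155–162 (1950)
11. Paley, R.E.A.C.: On orthogonal matrices. *J. Math. Phys.* **12**, 311–320 (1933)
12. Thomä, S., Walther, G., Schiffer, M.: Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403 (2022, revised 2023)
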